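# When Exact Average Linkage Clustering Needs Quadratic Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The group average, weighted average and flexible methods can cluster $n$ objects in $O(n^2)$ time. We prove that this bound is optimal on a real RAM with algebraic operations, even for points in the Euclidean plane. The lower bound is unconditional. It allows randomization and the floor function, and it holds when only the clusters, and not their levels, are required. For integer data on an ordinary computer we prove a conditional counterpart. Under the orthogonal vectors hypothesis, for every $\epsilon>0$ there is a fixed dimension in which exact Euclidean group average clustering of points with $n^\epsilon$-bit coordinates cannot be done in $O(n^{2-\epsilon})$ time.

For the group average and weighted average methods on the real RAM, we determine exactly which semialgebraic norms permit subquadratic time in fixed dimension. If the norm is piecewise a rational function, $O(n^{2-\epsilon})$ time suffices for some $\epsilon>0$. Otherwise the complexity is $\Theta(n^2)$, and this is attained in $O(n)$ space. Both algorithms rest on a packing theorem for clusters.

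**Keywords:** Algebraic degree; Average linkage; Lower bound; Packing; SAHN clustering method.

## 1. Introduction

A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering method starts from $n$ singletons and repeatedly unites a closest pair of clusters. The dissimilarity of that pair is the *level* of the agglomeration, and the set of all clusters formed is the *hierarchy*. An input is *tie-free* if the closest pair is unique at every iteration. When ties occur, an algorithm may resolve them in any way.

In a *combinatorial* method (Lance and Williams 1967), the union $h$ of clusters $i$ and $j$ has dissimilarity

$$d(h,l)=\alpha_i d(i,l)+\alpha_j d(j,l)+\beta d(i,j)+\gamma\,|d(i,l)-d(j,l)| \tag{1}$$

from each other cluster $l$. The parameters depend only on the sizes of the three clusters, and the rule treats $i$ and $j$ symmetrically. We distinguish two classes.

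- A method is *strict* if always $\alpha_i,\alpha_j>|\gamma|$.
- A method is *averaging* if it is strict, $\beta=\gamma=0$ and $\alpha_i+\alpha_j=1$.

The group average method (UPGMA, $\alpha_i=|i|/|h|$) and the weighted average method (WPGMA, $\alpha_i=1/2$) are averaging. The flexible method, with $\alpha_i=(1-\beta)/2$, $\beta<1$ and $\gamma=0$, is strict. Single and complete linkage are not strict.

Our objects are distinct points of $R^k$, with $k\ge2$ fixed, and $d(x,y)=N(y-x)$ for a norm $N$. Recurrence (1) is applied to these distances, not to their squares. A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities, and a function is semialgebraic if its graph is. The Minkowski norms $L_p$ with $p$ rational or infinite are examples.

We call $N$ *piecewise rational* if $R^k$ can be divided into finitely many semialgebraic sets, on each of which $N$ is a quotient of polynomials with nonvanishing denominator. The Manhattan and Chebychev norms are piecewise rational. So are some norms with curved unit balls, such as $\|x\|_1+\|x\|_2^2/\|x\|_1$.

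Except in section 3, time is measured on a *real RAM*. In one step this machine loads a real constant, compares two numbers, or applies one of a fixed finite set of semialgebraic functions. The set includes the arithmetic operations and $N$, and may include square roots. For lower bounds we also allow the floor function, random real numbers, and a different program for each $n$. For upper bounds we use none of these, and we assume that the parameters in (1) are available in constant time.

Day and Edelsbrunner (1984) obtained quadratic algorithms for large classes of SAHN methods. For centroid methods in fixed dimension they used a packing argument to reach $O(n^2)$ time and $O(n)$ space, and they asked whether quadratic time can be beaten for points in the plane. For centroid methods with Minkowski metrics, the closest pair structure of Bespamyatnikh (1998) now gives $O(n\log n)$ time. In the Euclidean plane, single linkage takes $O(n\log n)$ time (Shamos and Hoey 1975) and complete linkage takes $O(n\log^2n)$ time (Krznaric and Levcopoulos 1998).

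To our knowledge the same question has remained open for the group average, weighted average and flexible methods. Eppstein (2000) executes every combinatorial method in $O(n^2)$ time and space. Yu et al. (2021) compute Euclidean group average hierarchies in $O(n)$ space, with $O(n^3)$ worst-case time. Abboud, Cohen-Addad and Houdrouge (2019) give subquadratic approximations. Conditional lower bounds are known in polylogarithmic dimension, where the first closest pair is already hard to find (Karthik and Manurangsi 2020), and for graphs (Abboud, Cohen-Addad and Klein 2020; Bateni et al. 2024). These do not apply in fixed dimension.

**TABLE 1. Results for Exact Clustering in Fixed Dimension**

| Methods | Norm | Machine | Bound | Theorem |
|---|---|---|---|---|
| Strict | Semialgebraic, not piecewise rational | Real RAM | $\Omega(n^2)$ time | 2.8 |
| Group average | Euclidean, in dimension $k(\epsilon)$ | Word RAM, $n^\epsilon$-bit coordinates | No $O(n^{2-\epsilon})$ time, conditionally | 3.3 |
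| Averaging | Any, evaluated in unit time | Real RAM | $O(n^2)$ time, $O(n)$ space | 5.2 |
| Averaging | Piecewise rational | Real RAM | $O(n^{2-\epsilon})$ time for some $\epsilon>0$ | 5.4 |

Table 1 lists our results. The closest antecedent of section 2 is the theorem of Shamos and Yuval (1976) that computing the mean distance among $n$ points in the plane takes $\Omega(n^2)$ operations. Their argument concerns the branching of a numerical output. A hierarchy is a discrete output, and an algorithm might find it without evaluating any dissimilarity. We therefore bound the algebraic degree of the boundary between two hierarchies. Degree arguments for decision problems are classical (Ben-Or 1983; Bürgisser, Karpinski and Lickteig 1993), as is the use of Galois theory in geometric optimization (Bajaj 1988).

Section 3 shows that the difficulty persists when inputs are finite strings of bits. Section 4 proves a packing theorem for clusters, and section 5 derives the two algorithms from it.

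## 2. A Lower Bound for Real Data

In this section the method is strict, and $N$ is semialgebraic but not piecewise rational. We use the standard fact that a semialgebraic function is analytic outside the zero set of some nonzero polynomial (Bochnak, Coste and Roy 1998).

**Lemma 2.1** *There is an open box $U$ on which $N$ is analytic and is not a rational function.*

*Proof.* Let $N$ be analytic off the zero set of $f$, and suppose that it equals a quotient $P/Q$ on each of the finitely many components of the complement. Multiply $f$ by all the denominators. Choose $v$ at which the leading form of $f$ is nonzero, so that $f$ vanishes identically on no line of direction $v$.

For any $x$, the points $x+\lambda v$ with small $\lambda>0$ lie in one component. Hence $N(x)$ is the limit of $P(x+\lambda v)/Q(x+\lambda v)$ for that component's $P$ and $Q$. Write $P_j(x)$ and $Q_j(x)$ for the coefficients of $\lambda^j$. The limit is $P_j(x)/Q_j(x)$, where $j$ is least with $Q_j(x)\ne0$. The component and the index $j$ depend semialgebraically on $x$. Thus $N$ is piecewise rational, a contradiction. ●

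**Proposition 2.2** *(Bochner and Martin 1948, chapter IX). An analytic function on a box is rational if its restriction to every line parallel to a coordinate axis is rational.*

A *branch point* of an algebraic function of $z$ will mean a finite complex number over which its normal closure over $\mathbb C(z)$ is ramified.

**Lemma 2.3** *There is a coordinate vector $e$ such that the functions $\varphi_s(z)=N(s+ze)$, taken near $z=0$, have the following properties.*

(i) *For almost all $s\in U$, $\varphi_s$ is algebraic and not rational.*

(ii) *For almost all $(s,s')\in U^2$, $\varphi_s$ and $\varphi_{s'}$ have no common branch point.*

*Proof.* By Proposition 2.2, $N$ is not rational on some line in $U$, say of the first coordinate direction $e$. For each $j$, form the Wronskian with respect to $x_1$ of
$$1,\ x_1,\dots,x_1^j,\quad N,\ x_1N,\dots,x_1^jN.$$
It is analytic on $U$ and not identically zero on that line, so its zero set has measure zero. If no Wronskian vanishes at $s$, then $\varphi_s$ is not rational.

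On $U$ the function $N$ satisfies an irreducible equation $P(x,N(x))=0$. Let $\Delta(x)$ be the product of the leading coefficient and the discriminant of $P$ in its last variable. If $\Delta(s)\neq0$, then $\varphi_s$ is algebraic, and its branch points are among the finitely many roots of $\Delta(s+ze)$. Replacing $s'$ by $s'+\lambda e$ shifts the roots for $s'$ by $-\lambda$, so only finitely many $\lambda$ produce a common root. Fubini's theorem gives (ii). ●

**Lemma 2.4** *Let $\varphi_1,\dots,\varphi_r$ be algebraic functions, none rational and no two with a common branch point. If $c_1,\dots,c_r$ are nonzero constants, then $\sum c_i\varphi_i$ has degree at least $2^r$ over $\mathbb C(z)$.*

*Proof.* Let $L_i$ be the normal closure of $\mathbb C(z,\varphi_i)$, and let $L_i'$ be the compositum of the other $L_j$. The field $L_i\cap L_i'$ is unramified over all of $\mathbb C$. Since $\mathbb C$ is simply connected, this field is $\mathbb C(z)$. Consequently the Galois group of $L_1\cdots L_r$ is the direct product of the groups of the $L_i$.

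Suppose an automorphism $\pi$ fixes the sum. Then $\pi\varphi_i-\varphi_i$ lies in $L_i\cap L_i'=\mathbb C(z)$. Its trace is zero, so it is zero. The stabilizer of the sum is therefore the product of the stabilizers of the $\varphi_i$ in their respective groups. Each of these has index at least two. ●

Next we record how dissimilarities between clusters depend on distances between objects.

**Lemma 2.5** *Fix $n$. After any sequence of agglomerations, the dissimilarity of two clusters $I,J$ is a linear combination of the distances within $I\cup J$. Its coefficient vector belongs to a finite set depending only on $n$ and the method. Every pair in $I\times J$ has a positive coefficient. Hence there is a number $\Lambda\ge1$, depending only on $n$ and the method, such that*

$$\Lambda^{-1}\operatorname{diam}(I\cup J)-\Lambda\max\{\operatorname{diam}I,\operatorname{diam}J\}\le d(I,J)\le\Lambda\operatorname{diam}(I\cup J). \tag{2}$$

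*Proof.* The right side of (1) equals $(\alpha_i\pm\gamma)d(i,l)+(\alpha_j\mp\gamma)d(j,l)+\beta d(i,j)$. The first two coefficients are positive, and the last term involves only pairs inside $h$. Induction proves the assertions about coefficients.

Choose $\Lambda$ so that coefficients on $I\times J$ are at least $1/\Lambda$, and the absolute values of all coefficients sum to at most $\Lambda-1$. The diameter of $I\cup J$ is attained within $I$, within $J$, or on $I\times J$, and (2) follows in each case. ●

**Lemma 2.6** *There is a constant $D$, depending only on $N$, with the following property. For $n\ge5$ and $m=\lfloor(n-1)/2\rfloor$, there are an input $X(z,t)$ of $n$ objects with coordinates affine in $z$ and $t$, a subset $H$ of the objects, and an analytic function $\tau$ on an open interval $Z$, such that*

(i) *if $z\in Z$ and $t\neq\tau(z)$ is close enough to $\tau(z)$, then $X(z,t)$ is tie-free, and $H$ belongs to its hierarchy exactly when $t>\tau(z)$;*

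(ii) *every nonzero polynomial that vanishes on the graph of $\tau$ has degree at least $2^{m^2}/D^m$.*

*Proof.* If $n$ is even, place one object so far away that, by (2), it takes part only in the last agglomeration. So assume $n=2m+1$.

By homogeneity we may suppose that $U$ contains a point $u$ with $N(u)=1$. Take $Z$ so small that $N(ze)\le1/2$ and $u+ze$ stays in a compact subset of $U$ for $z\in Z$. For a small $\eta>0$ choose vectors $v_1,\dots,v_{2m}$ with

$$\eta^{2m+1-j}<N(v_j)<2\eta^{2m+1-j}. \tag{3}$$

Put $a_j=v_j$ and $b_j=v_{m+j}$ for $1\le j\le m$. The input consists of

$$A=\{a_1,\dots,a_m\},\qquad B=\{u+ze+b_1,\dots,u+ze+b_m\},\qquad y=-tu,$$

and $H=A\cup B$. Consider the sequence of agglomerations that builds first $A$ and then $B$, each by adding one object at a time in order of index.

Along this sequence, dissimilarities are continuous, positively homogeneous functions of the distances between objects. If all $v_j$ were zero, the sequence would end with

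$$d(A,y)=Ct,\qquad d(B,y)=C\,N((1+t)u+ze),\qquad d(A,B)=C'N(u+ze).$$

Here $C,C'>0$ by Lemma 2.5. The same $C$ occurs twice because $A$ and $B$ are built alike. Let $t_0=C'/C$, and restrict $t$ to $[t_0/4,4t_0]$.

For small $\eta$ the method follows this sequence without ties. Indeed, let the next prescribed cluster have diameter $\rho$. By (3), every current cluster has diameter at most $\rho$, while the union of any other pair has diameter $\Omega(\rho/\eta)$, which exceeds $2\Lambda^2\rho$. By (2) the prescribed pair is the unique closest pair.

Write $G(z)=d(A,B)$ and $\Psi(t)=d(A,y)$. These functions are continuous and semialgebraic. For small $\eta$, the limiting values above give

$$d(B,y)>\Psi(t),\qquad \Psi(t_0/4)<G(z)<\Psi(4t_0).$$

Each $N(tu+a_i)$ is convex in $t$ and exceeds its value at $t=0$ throughout our range, so it is strictly increasing there. By Lemma 2.5, $\Psi$ is piecewise a constant plus a positive combination of these functions. Hence $\Psi$ is strictly increasing, and (i) holds with $\tau=\Psi^{-1}\circ G$.

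Condition (3) defines an open set of choices. Put $s_{ij}=u+b_j-a_i$. Each $s_{ij}$, and each pair $(s_{ij},s_{i'j'})$ with $(i,j)\ne(i',j')$, is a surjective affine function of $(v_1,\dots,v_{2m})$. By Lemma 2.3 we can therefore choose the $v_j$ so that the $m^2$ functions $\varphi_{s_{ij}}$ satisfy the hypothesis of Lemma 2.4.

Pass to a subinterval of $Z$ on which $\tau$ and all $\psi_i(z)=N(\tau(z)u+a_i)$ are analytic, and on which the coefficients of Lemma 2.5 do not change. Distances inside $A$ and inside $B$ are constants. Thus

$$G=c_0+\sum_{i,j}c_{ij}\varphi_{s_{ij}}=c_0'+\sum_i c_i'\psi_i,\qquad c_{ij}>0.$$

By the first expression and Lemma 2.4, $G$ has degree at least $2^{m^2}$ over $\mathbb C(z)$. In particular, $\tau$ is not constant.

Let $D$ bound the degrees of the polynomials describing the graph of $N$. The graph of $t\mapsto N(tu+a_i)$ is described by restrictions of these polynomials. Having no interior, it lies in the zero sets of those restrictions that are not identically zero. So $\psi_i$ has degree at most $D$ over $\mathbb C(\tau)$. By the second expression, $G$ lies in an extension of $\mathbb C(z,\tau)$ of degree at most $D^m$. Hence $\tau$ has degree at least $2^{m^2}/D^m$ over $\mathbb C(z)$, which proves (ii). ●

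To turn degree into time we use the degree bound for quantifier elimination.

**Proposition 2.7** *(Basu, Pollack and Roy 1996). Let a subset of $R^{2+T}$ be described by the signs of finitely many real polynomials of degree at most $D_0$, where $D_0\ge2$. Its projection to $R^2$ is described by the signs of finitely many polynomials of degree $D_0^{O(T)}$. This degree bound does not depend on the number of polynomials.*

**Theorem 2.8** *Let the method be strict, and let $N$ be a semialgebraic norm that is not piecewise rational. Suppose a real RAM, possibly with floor and random numbers, outputs the hierarchy of each tie-free input of $n$ objects within $T$ steps with probability at least $2/3$. Then $T=\Omega(n^2)$.*

*Proof.* Run the program on $X(z,t)$ for at most $T$ steps, giving undefined operations the value zero. The *trace* of a run lists the instructions executed, the outcomes of comparisons, and the integers obtained as floors, used as addresses or written as output. There are countably many traces.

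First fix the random numbers. Introduce one variable for the value computed at each step. The pairs $(z,t)$ with a given trace then form the projection of a subset of $R^{2+T}$ described by polynomials of bounded degree. By Proposition 2.7, this set of pairs is described by polynomials of degree at most $2^{cT}$, where $c$ depends only on the instruction set.

Suppose that $2^{cT}<2^{m^2}/D^m$. By Lemma 2.6(ii) and analyticity, each of these polynomials that is nonzero has only isolated zeros on the graph of $\tau$. Hence, for all but countably many $z\in Z$, the trace is constant on a neighborhood of $(z,\tau(z))$.

Now let the random numbers vary. Local constancy of the trace is a countable union of semialgebraic conditions on $z$ and the random numbers, so it is measurable. By Fubini's theorem there is a $z$ at which it holds with probability one. As $\xi\to0$, the probability that $X(z,\tau(z)+\xi)$ and $X(z,\tau(z)-\xi)$ have the same trace tends to one.

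But these inputs are tie-free and have different hierarchies, and with probability at least $1/3$ both are answered correctly. This contradiction gives $cT\ge m^2-m\log_2D$. ●

**Corollary 2.9** *For rational $p$ with $1<p<\infty$ and fixed $k\ge2$, the group average, weighted average and flexible methods have real RAM complexity $\Theta(n^2)$ under $L_p$. In particular this holds in the Euclidean plane.*

*Proof.* If $L_p$ were piecewise rational, then for some $c>0$ the function $(z^p+c)^{1/p}$ would be rational on an interval of positive numbers, and hence for all $z>0$. Its expansion at zero has first nonconstant term of order $z^p$, so $p$ would be an integer. But then $z^p+c$ has simple roots and is not the $p$-th power of a rational function. Thus Theorem 2.8 applies. The upper bound is that of Eppstein (2000). ●

## 3. A Lower Bound for Integer Data

In this section the machine is a randomized RAM with words of $O(\log n)$ bits, the norm is Euclidean, and the method is group average. Logarithms have base two.

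The *orthogonal vectors hypothesis* states that for every $\delta>0$ there is a $c$ for which the following problem has no bounded-error $O(m^{2-\delta})$ time algorithm. Given sets $X,Y$ of $m$ vectors each in $\{0,1\}^\ell$, with $\ell=\lceil c\log m\rceil$, decide whether $\langle x,y\rangle=0$ for some $x\in X$ and $y\in Y$. The hypothesis follows from the randomized strong exponential time hypothesis (Williams 2005).

Our reduction draws on three known ideas. Williams (2018) and Chen (2020) trade dimension for the length of coordinates. Alman et al. (2020) recover information about individual distances from accurate sums of functions of distances. Chan and Williams (2016) count orthogonal pairs with modulus-amplifying polynomials (see Beigel and Tarui 1994).

We first show that a clustering algorithm can be used to compute power sums of squared distances.

**Lemma 3.1** *Let $A_0,B_0$ be sets of $m$ points each in $\mathbb Z^{k-1}$, all of squared length at most an integer $K\geq1$, and let $J\ge1$. The integers*
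$$S_j=\sum_{a\in A_0,\ b\in B_0}\|a-b\|^{2j},\qquad 0\le j\le J,$$
*can be found by clustering $L=O(J^2\log(2mK))$ sets of $2m+1$ points of $\mathbb Z^k$ with $O(L)$-bit coordinates. The additional time is $mL^{O(1)}$.*

*Proof.* Put $M=10m^2(16K)^{J+1}$, $A=A_0\times\{0\}$ and $B=B_0\times\{M\}$. Add the object $y=(0,\dots,0,-t)$, where $M/2\le t\le2M$. Distances within $A$ and within $B$ are smaller than all others. So, however ties are resolved, the method reaches the partition $A,B,\{y\}$.

The function $\Psi(t)=d(A,y)$ is increasing and 1-Lipschitz. Moreover $\Psi(t)<d(B,y)$, and $\Psi(M/2)<d(A,B)<\Psi(2M)$. If $A\cup B$ appears in the hierarchy, then $d(A,B)\le\Psi(t)$. Otherwise $d(A,B)\ge\Psi(t)$.

Bisect on $t$ for $O(J\log M)$ steps, scaling each input by a power of two to make it integral. Then evaluate $\Psi$ at the final $t$ by approximating $m$ square roots. This yields, with error at most $M^{-2J}$, the number

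$$m^2d(A,B)=\sum_{a,b}\sqrt{M^2+\|a-b\|^2}=\sum_{j\ge0}\binom{1/2}{j}S_jM^{1-2j}.$$

We have $4^{-j}\le|\binom{1/2}{j}|\le1$ and $S_j\le m^2(4K)^j$. Suppose $S_0,\dots,S_{j-1}$ are known, with $j\le J$. Subtract their terms and divide by $\binom{1/2}{j}M^{1-2j}$. The result differs from $S_j$ by at most

$$4^J/M+2\cdot4^Jm^2(4K)^{J+1}/M^2<1/2,$$

so rounding gives $S_j$. ●

Power sums in a few dimensions suffice to count orthogonal pairs, modulo a prime, in many dimensions.

**Lemma 3.2** *Fix $k$ and an odd prime $p$. Let $X,Y$ be sets of $m$ vectors each in $\{0,\dots,p\}^\ell$, with $\ell=O(\log m)$. Put $r=\lceil\ell/(k-1)\rceil$ and $Q=p^{6r}$. The number of pairs with $\langle x,y\rangle\equiv0\pmod p$ can be found by clustering $L=(Q\log m)^{O(1)}$ sets of $2m+1$ points of $\mathbb Z^k$ with $O(L)$-bit coordinates. The additional time is $mL^{O(1)}$. For large $m$, the exponents do not depend on $k$ or $p$.*

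*Proof.* Pad the vectors with zeros to length $(k-1)r$, indexing from zero. For an indeterminate $\xi$ and $0\le i<k-1$, define

$$a_{x,i}=\sum_{j=0}^{r-1}x_{ir+j}\,\xi^j,\qquad b_{y,i}=\sum_{j=0}^{r-1}y_{ir+j}\,\xi^{3r-1-j},\qquad q_{xy}=\sum_i(a_{x,i}-b_{y,i})^2.$$

The terms of $a_{x,i}^2$ have degree at most $2r-2$, and those of $b_{y,i}^2$ have degree between $4r$ and $6r-2$. Thus $q_{xy}$ has degree less than $6r$, and its coefficient of $\xi^{3r-1}$ is $-2\langle x,y\rangle$. The absolute values of its coefficients sum to at most $E=k(2rp)^2$.

Let $e$ be the least integer with $p^e>m^2$. Put $J=e^2Q$ and $W=3m^2E^J$. Substituting $\xi=W$ turns the vectors $a_x$ and $b_y$ into two sets of $m$ distinct integer points, of squared length at most $EW^{6r}$. Lemma 3.1 gives the values at $W$ of the polynomials
$$S_j(\xi)=\sum_{x,y}q_{xy}^j,\qquad 0\le j\le J.$$
Their coefficients are less than $W/2$ in absolute value, so they can be read off as signed digits in base $W$.

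Find by exhaustive search a monic integer polynomial $f$ of degree $6r$ that is irreducible modulo $p$. The ring $\mathcal R=\mathbb Z[\xi]/(f,p^e)$ has characteristic $p^e$, and $\mathcal R/p\mathcal R$ is the field with $Q$ elements. Let $V$ consist of the polynomials of degree less than $6r$, with coefficients in $\{0,\dots,p-1\}$, that have no term in $\xi^{3r-1}$. Define polynomials over $\mathcal R$ by

$$\chi(w)=\sum_{v\in V}\bigl(1-(w-v)^{Q-1}\bigr),\qquad \Phi(w)=1-\bigl(1-\chi(w)^e\bigr)^e.$$

Modulo $p$, the value $\chi(q_{xy})$ is one if $p$ divides $\langle x,y\rangle$, and zero otherwise. Since $p^e=0$ in $\mathcal R$, the value $\Phi(q_{xy})$ is exactly one or zero in these two cases.

The degree of $\Phi$ is at most $J$, so $\sum_{x,y}\Phi(q_{xy})$ is a known linear combination of $S_0,\dots,S_J$. It equals the required count modulo $p^e>m^2$, and therefore determines it. All lengths of numbers are polynomial in $Q$ and $\log m$, as is the cost of the computations in $\mathcal R$. ●

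**Theorem 3.3** *Assume the orthogonal vectors hypothesis. For every $\epsilon>0$ there is a $k$ such that no bounded-error algorithm computes, in $O(n^{2-\epsilon})$ time, a Euclidean group average hierarchy of $n$ points in $\mathbb Z^k$ whose coordinates have at most $n^\epsilon$ bits.*

*Proof.* We may assume $\epsilon<1$. Take the $c$ given by the hypothesis for $\delta=\epsilon/2$, and an odd prime $p$ with $c\log p/(p-1)\le\epsilon/8$. Divide the $\ell$ coordinates into $g=\lceil\ell/(p-1)\rceil$ blocks of at most $p-1$ coordinates. Then $p^g=O(m^{\epsilon/8})$.

For $\lambda\in\{1,\dots,p\}^g$, let $x^\lambda$ be $x$ with its $j$-th block multiplied by $\lambda_j$. Let $Z(\lambda)$ count the pairs with $\langle x^\lambda,y\rangle\equiv0\pmod p$. An orthogonal pair is counted for every $\lambda$. Any other pair has a block whose inner product lies between $1$ and $p-1$, so it is counted for exactly $p^{g-1}$ values of $\lambda$. Hence an orthogonal pair exists exactly when
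$$\sum_\lambda Z(\lambda)>p^{g-1}m^2.$$

Compute each $Z(\lambda)$ by Lemma 3.2. Here $Q=O(m^{6c\log p/(k-1)})$. For a sufficiently large constant $k$, we therefore have $L\log m=O(m^{\epsilon/8})$, and the additional time for each $\lambda$ is $O(m^{9/8})$.

Suppose the stated clustering algorithm exists for this $k$. Decide each bisection step by a majority of $O(\log m)$ runs; at an exact tie either answer is valid. We then solve the orthogonal vectors problem with bounded error in time
$$O(m^{\epsilon/4}m^{2-\epsilon}+m^{5/4})=O(m^{2-\delta}),$$
a contradiction. ●

## 4. A Packing Problem for Clusters in k Dimensions

We turn to upper bounds. From here on the method is averaging, and $N$ is any norm. Points that are far apart cannot be crowded into a small region. Clusters, however, can be interleaved while their average distances stay large. We show that the clusters the method actually produces can be crowded only to a bounded extent.

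Give each cluster a probability distribution on its objects by the rule $\mu_h=\alpha_i\mu_i+\alpha_j\mu_j$. By (1), $d(A,B)=\mathbb E\,N(X-Y)$ for independent $X\sim\mu_A$ and $Y\sim\mu_B$.

The *center* $g_A$ is the mean of $\mu_A$. The *spread* $\sigma(A)$ is the expected distance between two independent samples from $\mu_A$. Convexity of $N$ gives $\mathbb E\,N(X-g_A)\le\sigma(A)$ and

$$N(g_A-g_B)\le d(A,B)\le N(g_A-g_B)+\sigma(A)+\sigma(B). \tag{4}$$

Levels never decrease, since (1) is a convex combination. Also

$$\sigma(h)=\alpha_i^2\sigma(i)+\alpha_j^2\sigma(j)+2\alpha_i\alpha_jd(i,j), \tag{5}$$

so the spread of a cluster is at most the level at which it was formed.

Say that a partition reached by the method *has scale* $\theta>0$ if all earlier levels are at most $\theta$ and all its dissimilarities are at least $\theta$.

**Lemma 4.1** *For $0<\eta<1$ there is a number $K_0(k,\eta)$ with the following property. In a partition of scale $\theta$, a ball of radius $\theta$ contains the centers of at most $K_0$ clusters of spread at most $(1-\eta)\theta$.*

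*Proof.* Take $\theta=1$ and center the ball at the origin. A sample $X$ from any of the clusters in question has $\mathbb E\,N(X)\le2$. Define
$$\psi(x,y)=N(x)+N(y)-N(x-y).$$
This lies between $0$ and $2\min\{N(x),N(y)\}$. Writing $\psi(A,B)$ for its expectation on independent samples, we have

$$2d(A,B)-\sigma(A)-\sigma(B)=\psi(A,A)+\psi(B,B)-2\psi(A,B). \tag{6}$$

Put $\zeta=\eta/42$. In the ball of radius $1/\zeta$ choose a $\zeta$-net that contains the origin and whose size is bounded in terms of $k$ and $\eta$. Round points of this ball to the net, and all other points to the origin.

If both arguments lie in the ball, rounding changes $\psi$ by at most $4\zeta$. Otherwise it changes $\psi$ to zero. A sample falls outside the ball with probability at most $2\zeta$. By independence, each expectation $\psi(\cdot,\cdot)$ changes by at most $4\zeta+8\zeta+8\zeta=20\zeta$.

If there are more than a suitable $K_0$ clusters, two of them, $A$ and $B$, have rounded distributions whose difference $\nu$ satisfies $\sum_x|\nu(x)|\le\zeta$. After rounding, the right side of (6) is
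$$\sum_{x,y}\psi(x,y)\nu(x)\nu(y)\le(2/\zeta)\zeta^2=2\zeta.$$
Before rounding it is therefore at most $82\zeta$. So $d(A,B)\le1-\eta+41\zeta<1$, a contradiction. ●

**Theorem 4.2** *There is a number $K(k)$ such that, for every averaging method and every norm on $R^k$, a ball of radius $\theta$ contains the centers of at most $K(k)$ clusters of any partition of scale $\theta$.*

*Proof.* Fix a run of the method. Let $K^*$ be the largest such count over all its partitions, their scales, and all balls. Let it be attained by a partition $P$, a scale $\theta$ and a ball $\mathcal B$. Put $\eta=1/(16\cdot13^k)$.

Let $P'$ be the partition reached after all agglomerations of level at most $\theta/2$. It has scale $\theta/2$ and refines $P$. For $A\in P$ write $\mu_A=\sum_Cw_C\mu_C$, summing over the clusters $C\in P'$ inside $A$. Induction with (5), starting from $\sigma(C)\le\theta/2$, gives

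$$\sigma(A)\le\theta-\frac{\theta}{2}\sum_Cw_C^2.$$

Suppose $g_A\in\mathcal B$ and $\sigma(A)>(1-\eta)\theta$. Then $\sum w_C^2<2\eta$. Since $\sum w_CN(g_C-g_A)\le\sigma(A)\le\theta$, the clusters $C$ with centers within $2\theta$ of $g_A$ have total weight at least $1/2$. By the Cauchy–Schwarz inequality there are at least $1/(8\eta)$ of them.

All these centers lie in the ball of radius $3\theta$ concentric with $\mathcal B$. That ball can be covered by $13^k$ balls of radius $\theta/2$, so it holds the centers of at most $13^kK^*$ clusters of $P'$. Different clusters $A$ contain different clusters $C$. Hence there are at most $8\eta\,13^kK^*=K^*/2$ such $A$.

Lemma 4.1 counts the remaining clusters. We obtain $K^*\le K^*/2+K_0(k,\eta)$, and so $K^*\le2K_0(k,\eta)$. ●

## 5. An Averaging SAHN Clustering Algorithm

Multiply $N$ by a constant so that $\|x\|_\infty\le N(x)\le\kappa\|x\|_\infty$. The algorithm in Table 2 works in rounds, each with a parameter $\theta$. Two current clusters are *near* if $\|g_A-g_B\|_\infty\le2\theta$. To *evaluate* a pair is to obtain its exact dissimilarity.

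**TABLE 2. Averaging SAHN Clustering Algorithm**

```
begin
   θ := 0
   while more than one cluster remains do
   begin
1.    Find the least Chebychev distance ρ between two centers;
      set θ := max(ρ, 2θ).
2.    List and evaluate the near pairs, and form a priority
      queue of them.
      while the queue has a pair of dissimilarity at most 2θ do
      begin
3.       Unite a least pair (i,j) into h, and remove from the
         queue the pairs that contain i or j.
4.       List, evaluate and enqueue the near pairs containing h.
      end
   end
end
```

**Lemma 5.1** *The Table 2 algorithm is correct and makes $O(n)$ evaluations. Apart from these it needs $O(n^{2-1/k})$ time and $O(n)$ space.*

*Proof.* By (4), a pair that is not near has dissimilarity greater than $2\theta$. So step 3 unites a closest pair, and a round ends with all dissimilarities above $2\theta$. Each round therefore starts with a partition of scale $\theta$, and every partition during the round has some scale in $[\theta,2\theta]$. By Theorem 4.2, each cluster is in $O(1)$ near pairs at any time.

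A near pair stays near until one of its clusters is agglomerated. Each agglomeration destroys $O(1)$ near pairs, so $O(n)$ distinct pairs are ever near. By (4), a near pair has dissimilarity at most $(2\kappa+4)\theta$. Since $\theta$ at least doubles between rounds, the pair survives for $O(1)$ rounds. This bounds the evaluations. It also bounds the rounds, because each has a near pair.

Keep the centers in two linear-space structures. The first maintains a Chebychev closest pair in $O(\log n)$ time per update (Bespamyatnikh 1998). The second is a dynamic $k$-d tree (Overmars 1983). It has polylogarithmic amortized update time and reports the $O(1)$ near partners of a cluster in $O(n^{1-1/k})$ time.

In step 2, while the first structure holds a near pair, report the partners of one member and temporarily delete that member from the first structure. Afterwards restore the deleted centers. This finds every near pair, with at most one query per pair. Thus the whole algorithm makes $O(n)$ queries and updates. ●

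**Theorem 5.2** *For any fixed norm on $R^k$ that can be evaluated in constant time, every averaging method can be executed in $O(n^2)$ time and $O(n)$ space.*

*Proof.* Maintain the weights $\mu_A(x)$, at a cost of $O(n)$ per agglomeration. Also store $d(A,B)$ for all current pairs with $|A||B|\ge n$. There are at most $n$ such pairs. Any evaluation then takes $O(n)$ time, either by searching the store or by direct summation.

When $i$ and $j$ form $h$, use (1) for every $l$ with $|h||l|\ge n$. Collect the stored values $d(i,l)$ and $d(j,l)$ in one scan, and compute the missing ones by direct summation. A pair of objects enters at most one of these summations, because afterwards it always lies in a stored pair or inside a cluster. Maintenance therefore takes $O(n^2)$ time in all. Now apply Lemma 5.1. ●

For piecewise rational norms, many distances can be added symbolically before any of them is evaluated.

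**Lemma 5.3** *Let $N$ be piecewise rational. There are constants $0<\delta<1$ and $C$ such that, given points $x_1,\dots,x_m$ and weights $w_i$, the sum $\sum_iw_iN(y-x_i)$ can be computed at $n$ given points $y$ in $O(nm^{1-\delta}+m^C)$ time.*

*Proof.* The formula that applies to $N(y-x_i)$ is determined by the signs of $O(1)$ polynomials in $y$ of bounded degree. These are affine functions of a fixed list of monomials. Point location among $O(m)$ hyperplanes in fixed dimension takes $O(\log m)$ time after $m^{O(1)}$ preprocessing (Dobkin and Lipton 1976). We use it to divide the points $y$ into $m^{O(1)}$ classes. On each class, every $N(y-x_i)$ is one rational function with nonvanishing denominator.

Put $r=\lceil m^{1/(10k)}\rceil$ and $s=\lceil m/r\rceil$. For each class, split the terms into $s$ groups of at most $r$, and add each group over the product of its denominators. The resulting $2s$ numerators and denominators have degree $O(r)$, so they involve $O(r^k)=O(m^{0.1})$ monomials.

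Evaluating them at $2s$ points is the product of a $2s\times O(m^{0.1})$ matrix and an $O(m^{0.1})\times2s$ matrix. Coppersmith (1982) performs such a product in $O(s^2\log^2s)$ arithmetic operations whenever the inner dimension is $O(s^{0.17})$, as it is here. The cost per point is $O(s\log^2s)$. Symbolic additions and incomplete batches cost $m^{O(1)}$ in all. We may take $\delta=1/(20k)$. ●

**Theorem 5.4** *For every piecewise rational norm on $R^k$ there is an $\epsilon>0$ such that every averaging method can be executed in $O(n^{2-\epsilon})$ time.*

*Proof.* Let $m$ be a parameter, and put $f_A(y)=\sum_{x\in A}\mu_A(x)d(x,y)$. Divide each cluster into *settled* objects and fewer than $m$ *loose* objects. Store the weights of the loose objects. If there are settled objects, store their total contribution to $f_A(y)$ for all $n$ objects $y$, as a vector with a separate scalar multiplier. Then any $f_A(y)$ is available in $O(m)$ time.

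At an agglomeration, rescale the multipliers and loose weights. If both clusters have vectors, combine them in $O(n)$ time. If there are now at least $m$ loose objects, settle $m$ of them by Lemma 5.3. Each of these two events occurs at most $n/m$ times.

Call a cluster *small* if it has at most $m^2$ objects, and *large* otherwise. Small clusters also keep all their weights. If $B$ is small, then $d(A,B)=\sum_{y\in B}\mu_B(y)f_A(y)$ takes $O(m|B|)=O(m^3)$ time.

Maintain by (1) the dissimilarity matrix of the at most $n/m^2$ large clusters. When a small cluster $B$ becomes part of a large one, this requires its dissimilarities to the large clusters, at a cost of $O(|B|n/m)$. Each object undergoes this transition once.

With Lemma 5.1, the total time is

$$O\bigl(n^{2-1/k}+nm^3+n^2m^{-\delta}+nm^{C}\bigr).$$

Take $m$ to be a sufficiently small positive power of $n$. ●

**Corollary 5.5** *Let $N$ be a semialgebraic norm on $R^k$. On the real RAM, the group average and weighted average methods admit $o(n^2)$ time algorithms if and only if $N$ is piecewise rational. For $k\ge2$ and $p$ rational or infinite, they admit such algorithms under $L_p$ if and only if $p=1$ or $p=\infty$.*

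*Proof.* Combine Theorems 2.8 and 5.4 with Corollary 2.9. ●

## 6. Conclusion

On the real RAM, exact group average, weighted average and flexible clustering take quadratic time even in the Euclidean plane. For the first two methods and semialgebraic norms, piecewise rationality decides whether subquadratic time is possible. Where it is not, optimal time and linear space can be had together. Under the orthogonal vectors hypothesis, a nearly quadratic bound holds for Euclidean group average clustering of long integer data in sufficiently large fixed dimension.

Both lower bounds use inputs on which two dissimilarities are extremely close. They concern exact clustering and do not exclude fast approximations. Three questions remain.

The first is whether Theorem 3.3 holds for coordinates of $O(\log n)$ bits. Our reduction needs long coordinates to place its last object accurately.

The second is whether Theorem 2.8 survives when exponentials and logarithms are unit-cost operations. The degree argument does not cover them.

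The third is whether the flexible method with $\beta\ne0$ is subquadratic for piecewise rational norms. Its dissimilarities are not averages of distances, so Theorem 4.2 does not apply.
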